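# THE SECRETARY PROBLEM WITH A STOCHASTIC SIGNAL AND FEW ARRIVAL ORDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An α-power signal is an alert that arrives no later than the best of $n$ items, and closer to it as α grows. Constant α gives high success probability in uniformly random order, while a single fixed order requires $\alpha=\Omega(n)$. We determine how signal strength trades against randomness in the order. With a fixed number $k$ of possible orders, constant success is achievable exactly when $\alpha=\Omega(n^{1/k})$. Thus one coin flip reduces the required strength from $n$ to $\sqrt n$. For any fixed target probability in $(0,1)$ and any α between a large constant and $n$, the number of orders needed is $\Theta(\log n/\log\alpha)$. If $o(n)$ idle time slots are allowed, we also obtain exact limiting values. For three orders, the optimum passes through $0,\frac13,\frac12,\frac23,1$. The step from $\frac12$ to $\frac23$ occurs, up to constant factors, at the inverse of the extremal function in Stein's tripod packing problem.

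## 1 INTRODUCTION

The secretary problem asks for the best of $n$ items that must be accepted or rejected on arrival. Random order permits success probability $1/e$ (Lindley, 1961; Dynkin, 1963), and adversarial order permits only $1/n$. Kesselheim et al. (2015) showed that little randomness is needed to close this gap: $\Theta(\log n)$ possible orders are necessary and sufficient for constant success.

A different resource is a timing signal that precedes the best item (Anonymous, 2026; Eberle & Lindermayr, 2026). For the α-power signal with $\alpha\ge1$, Anonymous (2026) proves that the random-order optimum tends to $\alpha/(\alpha+1)$. The adversarial-order optimum is $n^\alpha/\sum_{j\le n}j^\alpha$, which vanishes when $\alpha=o(n)$. The strengths required in the two models differ by a factor of order $n$.

This suggests a question: *How much signal strength does each random bit of the arrival order replace?* We give three answers.

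- **A fixed number of orders.** With $k$ orders, the threshold for constant success is $n^{1/k}$.
- **The full trade-off.** About $\log n/\log\alpha$ orders are necessary for constant success, and a constant multiple of this number gives success $1-\varepsilon$. For $\alpha=n^{0.01}$, a constant number of random bits therefore gives success $0.99$. Either resource alone gives $o(1)$.
- **Exact values.** We determine the limiting optimum for two and three orders away from its transition points. Locating one of the transitions is equivalent to determining the order of growth in the tripod packing problem.

### 1.1 Model and detailed results

A *schedule* is an injection $\sigma:[n]\to[2n]$ assigning arrival times to items. Unused times are *idle*. A schedule with range $[n]$ is a *permutation*.

The decision maker commits to $k$ schedules, a distribution on them, and a possibly randomized policy. An adversary then assigns values in $\mathbb N_0$ with a unique maximum. Next, the index of a schedule is drawn and revealed. If the best item arrives at time $I=i$, the signal time $S$ is drawn using fresh randomness, with
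$$q_i(s):=\mathbb P[S=s\mid I=i]=\frac{s^\alpha-(s-1)^\alpha}{i^\alpha},\qquad s\in[i].$$
The policy sees the values and the signal as they arrive, and succeeds if it accepts the best item. An item is a *record* if its value exceeds all earlier values. Policy $\mathcal A(S)$ accepts the first record at or after time $S$.

Let $\mathrm{OPT}_n(k,\alpha)$ be the supremum of the achievable worst-case success probabilities. Let $\mathrm{OPT}^{\rm perm}_n(k,\alpha)\le \mathrm{OPT}_n(k,\alpha)$ be the value when only permutations are allowed. The adversarial model of Anonymous (2026) is $\mathrm{OPT}^{\rm perm}_n(1,\alpha)$. Throughout, $\alpha\ge1$ may depend on $n$, and $a\ll b$ means $a/b\to0$.

**The threshold for $k$ orders (Section 2).** For fixed $k$, both optima tend to zero if and only if $\alpha\ll n^{1/k}$. Just above this threshold, $\mathrm{OPT}_n(k,\alpha)\to1/k$ (Corollary 4).

**High success probability (Section 3).** Success $1-\varepsilon$ is achievable with $O_\varepsilon(\log n/\log\alpha)$ permutations. This number is optimal up to its dependence on $\varepsilon$, even if idle slots are allowed and the target is only $\varepsilon$ (Theorem 5).

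**Exact values and packings (Section 4).** For $\alpha\ll n$, the limiting optimum is at most $1-1/k$. We characterize the strength needed to attain this value by a $k$-dimensional packing problem. Below that strength, the value drops to at most $1-1/(k-1)$ (Theorem 7).

**Further related work.** The closest results are the two boundary cases above: one order with a signal, and few orders without one. Appendix A discusses them and identifies the techniques we borrow.

## 2 A FIXED NUMBER OF ORDERS: THE THRESHOLD

### 2.1 Two orders: warm-up

A *block order* is an ordering of the items, cut into nonempty consecutive blocks. It is *clear* for given values if no record precedes the best item within its block. In a clear order, the signal only has to locate the correct block.

**Lemma 1.** *Let $h\in[n]$. A block order with at most $N$ blocks can be scheduled in $[n+h]$ so that, whenever it is clear, $\mathcal A(S)$ fails with probability at most $\exp(-\alpha h/(2nN))$.*

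*Proof.* Insert $\lfloor h/N\rfloor$ idle slots between consecutive blocks. If the best item is in the first block of a clear order, it is the first item, and the policy succeeds. Otherwise, let $t$ be the last arrival time in the preceding block. The policy succeeds if $S>t$. Since $I-t>h/N$ and $I\le2n$, we have $\mathbb P[S\le t]=(t/I)^\alpha\le \exp(-\alpha h/(2nN))$. □

If $\alpha\gg N$, this bound tends to zero for some $h=o(n)$.

Arrange the items in a $\sqrt n\times\sqrt n$ array, and flip a coin to read it by rows or by columns. Among the items to the left of the best item in its row, or above it in its column, take one of largest value. If it lies above, it appears in an earlier row and makes the row order clear. If it lies to the left, it makes the column order clear. Hence $\alpha\gg\sqrt n$ gives success at least $\frac12-o(1)$.

### 2.2 Any fixed number of orders

The same argument works in a $k$-dimensional array. Idle slots can be removed at the cost of a factor two.

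**Theorem 2.** *Let $N=\lceil n^{1/k}\rceil$. Then $\mathrm{OPT}_n(k,\alpha)\ge\frac1k(1-e^{-\alpha/(2N)})$. If $n\ge N^{k-1}$, then also $\mathrm{OPT}^{\rm perm}_n(k,\alpha)\ge\frac1{2k}(1-e^{-\alpha/(2N)})$.*

No choice of schedules and policy improves the exponent.

**Theorem 3.** *Let $m\in[k]$ and suppose that $M:=n/(2(14\alpha)^m)>1$. Then*
$$\mathrm{OPT}_n(k,\alpha)\le1-\frac mk+9\sqrt{\frac m{\ln M}}.$$

The adversary finds $M$ items that the signal barely distinguishes in any of the $m$ most likely schedules. It then assigns increasing values to the pivots of a random search among these items, and ends the search at a random step. Both theorems are proved in Appendix B. Taking $m=k$ and $m=k-1$ gives the following.

**Corollary 4.** *Fix $k$. Each of $\mathrm{OPT}_n(k,\alpha)$ and $\mathrm{OPT}^{\rm perm}_n(k,\alpha)$ tends to zero if and only if $\alpha\ll n^{1/k}$. If $k\ge2$ and $n^{1/k}\ll\alpha\ll n^{1/(k-1)}$, then $\mathrm{OPT}_n(k,\alpha)\to1/k$.*

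## 3 A GROWING NUMBER OF ORDERS: THE FULL TRADE-OFF

The array uses about $\log n/\log\alpha$ orders, but guarantees that only one is clear. A constant factor more suffices to make almost all orders clear.

**Theorem 5.** *For every $\varepsilon\in(0,\frac12)$ there are $c,C,\alpha_0>0$ such that, whenever $\alpha_0\le\alpha\le n$,*
$$k\le c\,\frac{\ln n}{\ln\alpha}\ \Longrightarrow\ \mathrm{OPT}_n(k,\alpha)\le\varepsilon,$$
$$k\ge C\,\frac{\ln n}{\ln\alpha}\ \Longrightarrow\ \mathrm{OPT}^{\rm perm}_n(k,\alpha)\ge1-\varepsilon.$$

Thus the index of the order needs $\log_2(\ln n/\ln\alpha)\pm O_\varepsilon(1)$ bits. A lower bound $\alpha_0$ is unavoidable: by shuffling the values, the adversary reduces any set of permutations to the random-order model.

The main step is combinatorial.

**Lemma 6.** *For every $\eta\in(0,1)$ there is an integer $b$ with the following property. For all integers $n\ge2$ and $Q\ge16$, there is a list of at most $b\lceil4\log_Qn\rceil$ block orders, each with at most $Q^b$ blocks, such that for any values at least a $1-\eta$ fraction of the list is clear.*

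*Proof sketch.* Encode the items as words indexed by the vertices of an expander. Each order reads the words outward from one vertex, with a separate sign for each distance. The comparison between the best item and a competitor is decided at their nearest disagreement. Expansion shows that, at most vertices, a competitor in the best item's block is outranked by competitors whose comparisons are decided at many different distances. Each of these lands in an earlier block with probability $\frac12$, independently. Appendix C gives the full proof. □

## 4 EXACT VALUES AND TRIPOD PACKING

For $k\ge2$, call $P\subseteq[N]^k$ a *packing* if, whenever two distinct points agree in one coordinate, one of them is strictly smaller in all other coordinates. Let $T_k(N)$ be the maximum size of a packing, and define
$$\theta_k(n):=\min\{N:T_k(N)\ge n\}.$$

Clearly $T_2(N)=N^2$. Determining $T_3(N)$ is the tripod packing problem (Stein, 1995), also known as the problem of 2-comparable triples. It is known that $T_3(N)=o(N^2)$ (Tiskin, 2007; Loh, 2015). Theorem 1.14 of Gowers & Long (2016), with their product construction, gives $T_3(N)=\Omega(N^{1.546})$. Therefore
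$$\sqrt n\ll\theta_3(n)=O(n^{0.647}).\tag{1}$$

**Theorem 7.** *Fix $k\ge2$.*

1. *If $\theta_k(n)\ll\alpha\ll n$, then $\mathrm{OPT}_n(k,\alpha)\to1-\frac1k$.*
2. *If $\alpha\ll\theta_k(n)$, then $\limsup_n\mathrm{OPT}_n(k,\alpha)\le1-\frac1{k-1}$.*

A packing gives $k$ orders of which at least $k-1$ are clear. Conversely, any $k$ schedules either contain a large packing or allow the adversary to defeat two of them at once (Appendix D).

**Corollary 8.** *For three orders, the limiting optimum is as follows.*

| Signal strength | $\lim_n\mathrm{OPT}_n(3,\alpha)$ |
|---|---|
| $\alpha\ll n^{1/3}$ | $0$ |
| $n^{1/3}\ll\alpha\ll n^{1/2}$ | $1/3$ |
| $n^{1/2}\ll\alpha\ll\theta_3(n)$ | $1/2$ |
| $\theta_3(n)\ll\alpha\ll n$ | $2/3$ |
| $n\ll\alpha$ | $1$ |

*For two orders, the limits are $0,\frac12,1$, with transitions at $\sqrt n$ and $n$. All these limits are attained by $\mathcal A(S)$ with $o(n)$ idle slots.*

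By (1), all five ranges are nonempty. In the middle range, a third order is of no asymptotic use, although it helps in both neighboring ranges.

For larger $k$, the packing condition becomes more restrictive. Nevertheless, one exponent below $1$ suffices for every fixed $k$.

**Corollary 9.** *For fixed $k\ge2$ and $n^{2/3}\ll\alpha\ll n$, we have $\mathrm{OPT}_n(k,\alpha)\to1-1/k$.*

## 5 DISCUSSION AND LIMITATIONS

The threshold $n^{1/k}$ and the trade-off $\Theta(\log n/\log\alpha)$ hold for ordinary permutations. The exact intermediate values use $o(n)$ idle slots, and we do not determine their analogues for permutations. All upper bounds on success allow idle slots, nonuniform distributions, and policies that see numerical values and item identities.

We identify the transition at $\theta_3(n)$ with a packing problem, but do not improve the bounds in (1). For $k\ge4$, the values between $1/k$ and $1-1/k$ are only partly determined. Finally, our constant in Theorem 5 is $C=\exp(O(\log^2(1/\varepsilon)))$. We leave open whether it can be polynomial in $1/\varepsilon$.

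## A FURTHER RELATED WORK

**Low-entropy orders.** Kesselheim et al. (2015) obtain their positive results from distributions that order every small set of items almost uniformly. They and Hajiaghayi et al. (2021) use error-correcting codes to construct small families of orders. Those families have at least logarithmic size and target the benchmark $1/e$. Lemma 6 also uses a code, but needs only clear orders, which allows families of constant size. Lemma 13 below randomizes the semitone-sequence construction of Kesselheim et al. and uses a different assignment of values.

**Advice and chosen orders.** Karisani et al. (2026) choose the arrival order using value predictions. In our model, the schedules are chosen without information about the values. The bound for nested rankings in Lemma 11 extends the common-prefix argument that Anonymous (2026) uses for one order.

**Combinatorial tools.** Lemma 10 is a standard Ramsey reduction (Moran et al., 1985; Correa et al., 2022). The extraction of a packing in Theorem 7 is similar to Lemma 2.7 of Gowers & Long (2016). Corollary 9 uses lattice directions in convex position, a device familiar from Hesse (2003).

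## B OMITTED PROOFS FROM SECTION 2

### B.1 The array construction

*Proof of Theorem 2.* Identify the items with the first $n$ points of $[N]^k$ in lexicographic order. Order $j$ forms blocks by increasing $j$th coordinate and sorts each block lexicographically.

Let $x$ be the best item. Let $Y$ be the set of items that precede $x$ within its block in at least one order. If $Y$ is empty, every order is clear. Otherwise, take $y\in Y$ of largest value. Since $y$ is lexicographically smaller than $x$, we have $y_j<x_j$ for some $j$. In order $j$, item $y$ lies in an earlier block than $x$. All predecessors of $x$ within its block belong to $Y$, so none is a record. Thus order $j$ is clear. Choosing an order uniformly and applying Lemma 1 with $h=n$ proves the first bound.

Now suppose $n\ge N^{k-1}$, and use these orders without idle slots. The complete slices with fixed first coordinate contain at least $n/2$ items. Hence every block, except possibly the last block of order 1, has at least $n/(2N)$ items. It follows that $S$ lies in the block of $x$ or in the preceding block with probability at least $1-e^{-\alpha/(2N)}$.

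The policy flips a coin between the block containing time $S$ and the next block. It accepts the first record of the chosen block at or after $S$. It succeeds whenever the order is clear and it chooses the block of $x$. This proves the second bound. □

### B.2 Removing values and signals

A *ranking* is a strict order of the items by value. A policy is *ordinal* if it uses only comparisons between observed values. It may still use the schedule and item identities. In all upper bounds, we reveal $S$ at the start, which can only help the policy.

**Lemma 10.** *For fixed schedules and probabilities, ordinal policies have the same supremum of worst-case success probabilities as general policies.*

*Proof.* Fix a policy and $\delta>0$. Describe the policy by its conditional probability of stopping, given the schedule, the signal, and the $t$ values seen so far. Color each $t$-subset of $\mathbb N$ by the list of these probabilities, rounded down to multiples of $\delta/n$. The list ranges over all schedules, signals, and arrangements of the subset.

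There are finitely many colors. Applying the infinite Ramsey theorem for $t=1,\dots,n$ gives an infinite set on which each coloring is constant. The rounded probabilities on this set define an ordinal policy. On distinct values from the set, the two policies can be coupled to differ with probability at most $\delta$. Every ranking can be realized by such values. □

From now on, policies are ordinal. Define
$$w(t):=\lfloor\alpha\ln(2n/t)\rfloor,\qquad t\in[2n],$$
and call its level sets *windows*. A family of rankings is *nested* for a schedule if their best items are distinct and any two rankings agree on all items arriving up to and including the earlier of their best items.

**Lemma 11.** *Fix a policy, a schedule, and a union $U$ of at most $N$ windows. There is a policy ignoring the signal that, on every ranking whose best item arrives in $U$, succeeds with at least $1/(2N)$ times the original probability. Over any nested family of such rankings, the original success probabilities sum to at most $2N$.*

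*Proof.* A window $\{a,\dots,b\}$ satisfies $\alpha\ln(b/a)<1$. Using $1-e^{-u}\le u$, we get
$$\sum_s\max_{a\le i\le b}q_i(s)=1+\sum_{s=a+1}^b\left(1-\Big(\frac{s-1}s\Big)^\alpha\right)\le1+\alpha\ln\frac ba\le2.$$
Let $\nu$ be the probability distribution proportional to $\max_{i\in U}q_i(s)$. Then $q_i\le2N\nu$ for all $i\in U$. Running the original policy with an artificial signal drawn from $\nu$ proves the first claim.

A deterministic policy without a signal succeeds on at most one member of a nested family. Indeed, if it accepts the earlier best item under one ranking, it accepts that item under the other ranking too. Averaging over the policy's randomness gives the second claim. □

**Lemma 12.** *For any schedules $\sigma_1,\dots,\sigma_m$, at least $n/2$ items $x$ satisfy $\sum_{j=1}^mw(\sigma_j(x))\le4\alpha m$.*

*Proof.* Each schedule is injective, so $\prod_x\sigma_j(x)\ge n!\ge(n/e)^n$. The average of $w(\sigma_j(x))$ is therefore at most $\alpha\ln(2e)<2\alpha$. Apply Markov's inequality to the sum. □

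### B.3 A hard distribution for several schedules

**Lemma 13.** *Fix $m$ schedules and a set $F$ of at least two items. There is a distribution on rankings, with best item always in $F$, under which every policy without a signal succeeds with probability at most $4.5\sqrt{m/\ln|F|}$ in each of the schedules.*

*Proof.* Set $L=1+\lfloor(\log_6|F|)/m\rfloor$ and $\gamma=L^{-1/2}$.

**Step 1: The rankings.** Draw a hidden target $z$ uniformly from $F_1:=F$. Given $F_t$, draw a pivot $y_t$ uniformly from $F_t$ using fresh randomness. Partition $F_t$ into $\{y_t\}$ and at most $2^m$ further classes, according to whether an item arrives before or after $y_t$ in each schedule. Let $F_{t+1}$ be the class containing $z$.

Start with any fixed ranking $R_0$. Obtain $R_t$ from $R_{t-1}$ by moving $y_t$ to the top. The adversary uses $R_t$ for an independent uniform $t\in[L]$.

**Step 2: The classes remain large.** Let $\mathcal H_t=(F_1,y_1,\dots,F_t,y_t)$. By induction, $z$ is uniform on $F_t$ given $\mathcal H_t$. Each class is thus chosen with probability proportional to its size, so
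$$\mathbb E\big[1/|F_{t+1}|\ \big|\ \mathcal H_t\big]\le(2^m+1)/|F_t|.$$
Since $2^m+1\le3^m$ and $|F|\ge6^{m(L-1)}$, every $t\le L$ satisfies
$$\mathbb E[1/|F_t|]\le3^{m(L-1)}/|F|\le2^{1-L}\le\gamma.\tag{2}$$

**Step 3: Stopping excludes later successes.** Fix one of the schedules and a deterministic policy. Let $W_t$ be the event that the policy succeeds on $R_t$. This event is determined by $\mathcal H_t$. Let $K_t$ be the event that $z$ arrives strictly after $y_t$.

On $K_t$, all of $F_{t+1}$ arrives after $y_t$, and hence so do all later pivots. Every $R_u$ with $u>t$ then agrees with $R_t$ on the items arriving up to $y_t$. If $W_t$ also occurs, the policy accepts $y_t$ under $R_u$ and fails. The events $W_t\cap K_t$ are therefore disjoint. Writing $U_t=\mathbb P[K_t\mid\mathcal H_t]$, we obtain
$$\sum_{t=1}^L\mathbb E[\mathbf 1_{W_t}U_t]\le1.\tag{3}$$

The variable $U_t$ is the fraction of $F_t$ that arrives after $y_t$. Given $F_t$, it is uniform on $\{0,1/|F_t|,\dots,1-1/|F_t|\}$. By (2), $\mathbb P[U_t<\gamma]\le\gamma+\mathbb E[1/|F_t|]\le2\gamma$. Combining this with (3) gives
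$$\frac1L\sum_{t=1}^L\mathbb P[W_t]\le2\gamma+\frac1{\gamma L}=\frac3{\sqrt L}\le4.5\sqrt{\frac m{\ln|F|}}.$$
Averaging extends the bound to randomized policies. □

*Proof of Theorem 3.* Let $\sigma_1,\dots,\sigma_m$ be the most likely schedules. Their total probability is at least $m/k$. The number of nonnegative integer vectors of length $m$ with sum at most $4\alpha m$ is
$$\binom{\lfloor4\alpha m\rfloor+m}{m}\le\big(e(4\alpha+1)\big)^m\le(14\alpha)^m.$$
By Lemma 12, some set $F$ of at least $M$ items has a common vector $(w(\sigma_j(x)))_{j\le m}$. In each of these schedules, $F$ lies in one window.

Use the distribution from Lemma 13. By Lemma 11 with $N=1$, success in each of the $m$ schedules is at most $9\sqrt{m/\ln M}$, even with the signal. The other schedules contribute at most $1-m/k$. □

## C OMITTED PROOFS FROM SECTION 3

*Proof of Lemma 6.* Set
$$r=\lceil\log_2(2/\eta)\rceil,\qquad\gamma=\frac\eta{6r},\qquad\Delta=2\lceil2/\gamma^2\rceil,$$
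$$b=(\Delta+1)^r,\qquad D=\lceil4\log_Qn\rceil.$$

**Step 1: A code and a graph.** Identify the items with words in $[Q]^D$ at pairwise Hamming distance at least $D/2$. The greedy Gilbert–Varshamov construction supplies them: each chosen word excludes at most $2^DQ^{D/2}\le Q^{3D/4}$ words, and $Q^{D/4}\ge n$.

Choose a graph on $[D]$ of maximum degree at most $\Delta$ with the following property:

$(\ast)$ Any two disjoint sets of at least $\gamma D$ vertices each are joined by an edge.

To see that one exists, take the edges $\{i,\pi(i)\}$ for $\Delta/2$ independent uniform permutations $\pi$. Fix two such sets $A,B$. One permutation satisfies $\pi(A)\cap B=\emptyset$ with probability at most $(1-\gamma)^{\gamma D}\le e^{-\gamma^2D}$. Hence $(\ast)$ fails with probability at most $3^De^{-2D}<1$.

**Step 2: The orders.** For a word $y$, let $y^{(i,\ell)}$ list its entries at the vertices of distance exactly $\ell$ from $i$, in increasing vertex order. For $i\in[D]$ and $\xi\in\{\pm1\}^r$, give $y$ the label
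$$\big(y^{(i,0)},\ \xi_1y^{(i,1)},\ \dots,\ \xi_ry^{(i,r)}\big).$$
Order $(i,\xi)$ sorts these labels lexicographically. Items with equal labels form a block, ordered arbitrarily. There are $2^rD\le bD$ orders. A ball of radius $r$ has at most $b$ vertices, so each order has at most $Q^b$ blocks.

**Step 3: Distances to disagreements.** Fix the values. Let $x$ be the best item, and list the others as $y_1,\dots,y_{n-1}$ by nonincreasing value. Let $d_u(i)$ be the distance, possibly infinite, from $i$ to the set of vertices where $y_u$ and $x$ differ.

Item $y_u$ shares the block of $x$ in order $(i,\xi)$ exactly when $d_u(i)>r$. If $d_u(i)=\ell\in[r]$, then $y_u$ lies in an earlier block for exactly one value of $\xi_\ell$, regardless of the other signs.

The set $\{d_u=0\}$ has at least $D/2$ vertices and no edge to $\{d_u\ge2\}$. By $(\ast)$,
$$|\{d_u\ge2\}|<\gamma D.\tag{4}$$

Put $f_0=0$ and $f_t=\max_{u\le t}d_u$. If $|\{f_{n-1}>r\}|<\gamma D$, then $x$ is alone in its block in all but a $\gamma$ fraction of the orders, and we are done. Otherwise, for each $\ell\in[r]$, let $t_\ell$ be the first $t$ with $|\{f_t>\ell\}|\ge\gamma D$. Then $t_1\le\dots\le t_r$.

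By minimality and (4), $|\{f_{t_\ell}>\ell\}|<2\gamma D$. A neighbor of a vertex with $f_{t_\ell}<\ell$ has $f_{t_\ell}\le\ell$. So no edge joins $\{f_{t_\ell}<\ell\}$ to $\{f_{t_\ell}>\ell\}$, and $(\ast)$ gives $|\{f_{t_\ell}<\ell\}|<\gamma D$. Consequently, all but $3r\gamma D$ vertices $i$ satisfy
$$f_{t_\ell}(i)=\ell\qquad\text{for every }\ell\in[r].\tag{5}$$

**Step 4: Most orders are clear.** Fix $i$ satisfying (5), and let $Y=\{y_1,\dots,y_{t_r}\}$. Since $f_{t_r}(i)=r$, no item of $Y$ shares the block of $x$. For each $\ell\in[r]$, some $y_u\in Y$ has $d_u(i)=\ell$. Thus, for all but a $2^{-r}$ fraction of the sign vectors, an item of $Y$ lies in an earlier block than $x$.

That item's value is at least the value of every item other than $x$ in the block of $x$. The order is therefore clear. In total, the fraction of orders that are not clear is at most $3r\gamma+2^{-r}\le\eta$. □

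*Proof of Theorem 5.* Theorem 3 with $m=k$ gives $\mathrm{OPT}_n(k,\alpha)\le\varepsilon$ whenever
$$k\le\frac{\ln(n/2)}{\ln(14\alpha)+81/\varepsilon^2}.$$
This proves the first implication.

For the second, let $g=\lceil4/\varepsilon\rceil$, take $b$ from Lemma 6 with $\eta=\varepsilon/4$, and set $Q=\lfloor\alpha^{1/(2b)}\rfloor$. Choose $\alpha_0\ge g$ large enough that $Q\ge16$ and $e^{-\sqrt\alpha/(4g)}\le\varepsilon/2$ for all $\alpha\ge\alpha_0$.

Split the items into $g$ groups of nearly equal size, and choose one uniformly. Its size $h$ satisfies $n/(2g)\le h\le n/2$. Apply Lemma 6 to the other $n-h$ items, and choose one of the resulting orders uniformly. It has at most $Q^b\le\sqrt\alpha$ blocks. Schedule it in $[n]$ using Lemma 1, and fill the unused slots with the chosen group in a fixed way. The result is a permutation.

Run $\mathcal A(S)$, ignoring the chosen group both when accepting and when determining records. The best item belongs to this group with probability $1/g$. The total failure probability is therefore at most
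$$1/g+\eta+e^{-\sqrt\alpha/(4g)}\le\varepsilon.$$
Since $\ln Q\ge(\ln\alpha)/(4b)$ and $\alpha\le n$, the number of permutations is at most
$$gb\lceil4\log_Qn\rceil\le17gb^2\,\frac{\ln n}{\ln\alpha}.\qquad\square$$

## D OMITTED PROOFS FROM SECTION 4

### D.1 From packings to schedules

*Proof of Theorem 7, part 1.* Identify the items with $n$ points of a packing in $[N]^k$, where $N=\theta_k(n)$. Order $j$ forms blocks by increasing $j$th coordinate. Within a block, all other coordinates induce the same strict order, which we use.

Let $x$ be the best item. If no item precedes $x$ within its block in any order, all orders are clear. Otherwise, take such an item $y$ of largest value, and suppose it precedes $x$ within its block in order $j$. The packing property gives $y_i<x_i$ for every $i\ne j$. So $y$ lies in an earlier block in each of these $k-1$ orders, and all of them are clear.

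Choosing an order uniformly and applying Lemma 1 gives success at least $1-1/k-o(1)$. Theorem 3 with $m=1$ gives the matching upper bound. □

### D.2 From schedules to packings

*Proof of Theorem 7, part 2.* Fix schedules $\sigma_1,\dots,\sigma_k$ with probabilities $p_1,\dots,p_k$, and an ordinal policy. Let $L\ge2$ be a fixed integer, and set $N=\lfloor4\alpha k\rfloor+1$ and $a=2k(k-1)$.

Placing copies of a packing along the diagonal shows that $T_k(\lambda N)\ge\lambda T_k(N)$ for all positive integers $\lambda$ and $N$. In particular, $T_k(N)\ge N$. Since $N\ll\theta_k(n)$, all sufficiently large $n$ satisfy
$$n>T_k(2L^{a+1}N)\ge2L^{a+1}T_k(N).$$

Let $X_0$ be the set supplied by Lemma 12 with $m=k$, so that $|X_0|>L^{a+1}T_k(N)$. For $x\in X_0$, put $c_j(x)=N-w(\sigma_j(x))\in[N]$. This coordinate is nondecreasing in the arrival time $\sigma_j(x)$.

**Step 1: Finding long chains.** For each ordered pair $i\ne j$, define two strict partial orders on $X_0$. In both, $y\prec x$ requires
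$$c_i(y)=c_i(x)\quad\text{and}\quad\sigma_i(y)<\sigma_i(x).$$
The *opposite* order additionally requires $\sigma_j(y)>\sigma_j(x)$. The *parallel* order additionally requires $\sigma_j(y)<\sigma_j(x)$ and $c_j(y)=c_j(x)$.

Start with $X=X_0$ and process these $a$ partial orders in turn. If the current one has an antichain in $X$ of size at least $|X|/L$, replace $X$ by that antichain. Otherwise, stop. Throughout, $|X|>LT_k(N)\ge LN$.

Suppose all $a$ replacements occur. Take $x,y\in X$ with $c_i(y)=c_i(x)$ and $\sigma_i(y)<\sigma_i(x)$. For every $j\ne i$, excluding the opposite relation gives $\sigma_j(y)<\sigma_j(x)$. Excluding the parallel relation then gives $c_j(y)<c_j(x)$. So $(c_1,\dots,c_k)$ maps $X$ injectively onto a packing, contradicting $|X|>T_k(N)$.

The process therefore stops at a partial order belonging to some pair $(i,j)$. By Dilworth's theorem (1950), a finite partial order can be partitioned into as many chains as the size of its largest antichain. Hence $X$ splits into fewer than $|X|/L$ chains.

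**Step 2: Defeating two schedules.** For $x\in X$, define a ranking $R_x$ as follows. Start with values that increase along $\sigma_j$. Then move the elements of the chain containing $x$ to the top, one at a time in chain order, stopping after $x$. The adversary draws $x$ uniformly from $X$.

The rankings belonging to one chain are nested for $\sigma_i$, and their best items lie in one window. By Lemma 11, their success probabilities under $\sigma_i$ sum to at most $2$. Average success under $\sigma_i$ is thus at most $2/L$.

If the partial order is parallel, the same argument applies to $\sigma_j$. If it is opposite, all items moved before $x$ arrive after $x$ in $\sigma_j$. The values in $R_x$ then increase along $\sigma_j$ up to and including $x$. So the entire family $(R_x)_{x\in X}$ is nested for $\sigma_j$. Its best items lie in at most $N$ windows, and Lemma 11 bounds average success by $2N/|X|\le2/L$.

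In either case, worst-case success is at most
$$1-p_i-p_j+2/L.\tag{6}$$

**Step 3: Unequal probabilities.** The adversary can also defeat any single schedule $\sigma_\ell$. It starts with values increasing along $\sigma_\ell$ and moves a uniform item of $X_0$ to the top. These rankings are nested for $\sigma_\ell$, so Lemma 11 bounds worst-case success by
$$1-p_\ell+2/L.\tag{7}$$

If some $p_\ell\ge1/(k-1)$, use (7). Otherwise, $p_i+p_j\ge1-\frac{k-2}{k-1}=\frac1{k-1}$, and we use (6). Thus $\mathrm{OPT}_n(k,\alpha)\le1-\frac1{k-1}+\frac2L$ for all large $n$. Letting $L\to\infty$ completes the proof. □

### D.3 Consequences

*Proof of Corollary 8.* The first two rows follow from Corollary 4. In the third row, Theorem 2 with two orders gives the lower bound, and part 2 of Theorem 7 gives the upper bound. The fourth row is part 1 of Theorem 7. For the last row, use any one permutation: $\mathcal A(S)$ succeeds when $S=I$, which has probability at least $1-e^{-\alpha/n}$.

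The two-order claims follow from Corollary 4 and the same observation. Each intermediate value uses Lemma 1 with $N\ll\alpha$, so $h=\lceil n\sqrt{N/\alpha}\,\rceil=o(n)$ idle slots suffice. □

*Proof of Corollary 9.* Let $B=\lceil n^{1/3}\rceil$. For $u\in[B]^3$ and $j\in[k]$, define
$$\phi_j(u)=\big(j^2u_1-2ju_2+u_3,\ \ u_2-ju_1\big).$$
This map takes at most $(k+1)^3B^2$ values. Let $c_j(u)$ be the lexicographic rank of $\phi_j(u)$ among them.

Suppose $u\ne v$ and $c_j(u)=c_j(v)$. After exchanging $u$ and $v$ if necessary, $v-u=\lambda(1,j,j^2)$ with $\lambda>0$. For every $i\ne j$, the first entry of $\phi_i(v)-\phi_i(u)$ is $\lambda(i-j)^2>0$. Hence $c_i(v)>c_i(u)$.

The vectors $(c_1(u),\dots,c_k(u))$ therefore form a packing of size $B^3\ge n$. This gives $\theta_k(n)\le(k+1)^3\lceil n^{1/3}\rceil^2$, and part 1 of Theorem 7 applies. □
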